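# Two-layer control of buck converter networks with resistive lines: regional stability without a small-gain condition and a sharp-order sampling law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ buck converters joined by resistive lines, each with a bounded integral current loop and a sampled, non-iterative receding horizon voltage controller. Baldivieso-Monasterios, Sadabadi and Konstantopoulos obtained input-to-state stability (ISS) of this architecture under a small-gain condition on the line conductances. We remove that condition by replacing the state and terminal constraints of each local problem with one constraint on its first move. For Lipschitz loads and overdamped current loops, we prove recursive feasibility, voltage and current constraint satisfaction, and regional exponential ISS at every node. The lag, defined as the sampling period plus the current-loop time constant, must lie below a threshold that is independent of topology and conductances. Converters may be overloaded if the loads are convex, the network has a current reserve and the voltage gains are suitably chosen. A lag of order $1/\sqrt{\log n}$ makes the ISS gain independent of $n$ when the capacitances are comparable. This order is optimal for constant power loads. With identical nodes and a small sampling period $\delta$, the best gain that can be guaranteed on all networks grows as $n^{\Theta(\delta^2)}$, even under centralised control.

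## 1. Introduction

Converters in a DC microgrid must hold their voltages near a nominal value without exceeding their current ratings. Constant power loads (CPLs) oppose this task through their negative incremental conductance. The lines are often short, so the coupling between nodes can be much faster than a digital controller. A useful stability certificate should therefore tolerate strong lines, and it should bound each voltage individually.

Baldivieso-Monasterios et al. (2021), henceforth BSK, combine a current-limiting primary loop with a non-iterative predictive controller. Their main result (Theorem 2 there) gives ISS if the local value functions are Lipschitz and their decrease dominates a term that grows with the line conductances. Their feasibility result also presupposes a bound on the change of neighbouring voltages between samples. The ISS gain is not quantified. Converters whose load exceeds their rated power appear in the simulations, but the stability analysis uses unsaturated steady-state targets.

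Independence of the line parameters is well understood in continuous time, through plug-and-play and passivity arguments (Tucci et al., 2018; Nahata et al., 2020; Ferguson et al., 2021). Kawano et al. (2023) and Martinelli et al. (2023) develop sampled-data and discrete-time counterparts. More recently, Skaga et al. (2026) and Monir et al. (2026) address voltage containment and safety for constant impedance and constant current loads. These certificates sum energies over the network, which in general costs a factor $\sqrt n$ when a single voltage is to be bounded. Agner et al. (2023) treat saturated actuators in linear resource-sharing networks under continuous-time control. Among non-iterative predictive schemes, that of Noroozi and Sharifi (2026) uses finite-step small-gain conditions and a bound on the prediction mismatch. Size-independent bounds in the maximum norm are the subject of scalable ISS (Besselink and Knorn, 2018; Xie et al., 2021). We know of no result that determines how fast a controller must be to achieve such bounds uniformly in the coupling.

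We answer this question for the plant and primary controller of BSK. The contributions are as follows.

i) We give a local optimal control problem (OCP) with arbitrary continuous cost and horizon. For a small enough lag, it yields recursive feasibility and regional exponential ISS with explicit constants (Theorem 1). No small-gain condition, regularity of value functions or bound on neighbour variations is assumed. Example 1 shows why the original OCP is changed.

ii) We verify the hypotheses for all Lipschitz loads that lie strictly within the local current limits. We also verify them for overloaded converters with convex loads, under gain conditions and a reserve condition whose non-strict form is necessary (Proposition 1, Remark 1).

iii) We show that a lag of order $1/\sqrt{\log n}$ gives a size-independent gain for comparable capacitances (Corollary 1). For CPLs, no secondary controller can improve this order (Theorem 2).

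Enforcing stability through the first move is an idea from Lyapunov-based and passivity-based predictive control (Mhaskar et al., 2006; Raff et al., 2007). Our main analytical tool is the sector of analyticity of symmetric Markov semigroups, due to Liskevich and Perelmuter (1995).

***Notation:*** The network is a connected undirected graph with $n$ nodes, conductances $a_{ij}$ and Laplacian $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$. Vector inequalities and absolute values are componentwise. We write $[c]$ for the diagonal matrix of a vector $c$, $\mathrm j=\sqrt{-1}$, and $*$ for convolution on $[0,\infty)$. For capacitances $C_i$, set $C=\operatorname{diag}(C_i)$, $\pi_i=C_i/\sum_jC_j$ and $N=1/\min_i\pi_i$. Thus $N=n$ for identical nodes. The norm $\|x\|_p=(\sum_i\pi_i|x_i|^p)^{1/p}$ satisfies
$$\|x\|_p\le\|x\|_\infty\le N^{1/p}\|x\|_p. \tag{1}$$

## 2. Preliminaries

### 2.1 Modelling of the converter network

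We use the averaged model with quasi-static lines analysed by BSK:
$$L_i\frac{di_i}{dt}=-r_ii_i-v_i+\bar v_i,\qquad C_i\dot v_i=-(\mathcal Lv)_i-f_i(v_i)-d_i(t)+i_i. \tag{2}$$
Here $\bar v_i/V_i^{\rm in}$ is the duty ratio, $f_i$ is the nominal load current, and $d_i$ is the unknown difference between the true and nominal load currents. The voltage set point is $v^*$.

**Assumption 1 (Loads).** Each $f_i$ is $G_i$-Lipschitz on $[V^-,V^+]$, where $0<V^-<v^*<V^+$. Each $d_i$ is measurable, with $|d_i(t)|\le C_iD$.

### 2.2 Current control structure

Let $u_i$ be the current reference, $R_i=r_i+k_{P,i}$ and $M_i=R_iI_i^{\max}/2$. The primary controller of BSK, a bounded integral controller in the sense of Konstantopoulos et al. (2016), selects $\bar v_i$ so that
$$L_i\frac{di_i}{dt}=-R_i\Big(i_i-\frac{I_i^{\max}}2\Big)+M_i\sin\sigma_i,\qquad M_i\dot\sigma_i=k_{I,i}(u_i-i_i)\cos\sigma_i. \tag{3}$$
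Define $\alpha_i=R_i/(2L_i)$, $\kappa_i=k_{I,i}/R_i$ and
$$z_i=I_i^{\max}(1+\sin\sigma_i)-i_i.$$
For $|\sigma_i|<\pi/2$, the pair $(i_i,z_i)$ is a smooth system of coordinates for (3).

### 2.3 Constraints and control objectives

Fix a margin $\beta\in(0,1/2)$. References are restricted to
$$\mathbb U_i=[\underline I_i,\overline I_i]=[\beta I_i^{\max},(1-\beta)I_i^{\max}].$$
They are updated at the instants $k\delta$, $k=0,1,\dots$, and held in between.

**Assumption 2 (Current loops).** There are $\tau_c>0$ and $K\ge1$ such that, for all $i$,
$$2\kappa_i\le\alpha_i,\qquad \frac1{4\beta(1-\beta)\tau_c}\le\kappa_i\le\frac K{\tau_c}.$$
Initially, $|\sigma_i|<\pi/2$ and $(i_i,z_i)\in\mathbb U_i^2$.

The first inequality excludes an underdamped loop. Any $\tau_c$ can be realised with $K=1/(4\beta(1-\beta))$, by fixing $\kappa_i$ and then taking $k_{P,i}$ large. We call $\tau=\delta+\tau_c$ the *lag*. The objective is to satisfy the constraints and to bound the largest deviation from equilibrium in terms of the initial error and $D$.

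## 3. Primary controller and interconnection analysis

We first show that each current is a weighted average of its recent references. We then bound the motion of the voltages over a short interval, independently of the lines.

### 3.1 Current controller properties

**Lemma 1 (Tracking of intervals).** *Suppose Assumption 2 holds and $u_i(t)\in\mathbb U_i$. Then $(i_i,z_i)$ remains in $\mathbb U_i^2$. For a fixed closed interval $J$, let $Y,Z,U$ be the distances of $i_i,z_i,u_i$ to $J$. Then*
$$\max\{Y,Z\}(t)\le4e^{-t/\tau_c}\max\{Y,Z\}(0)+\frac{4K}{\tau_c}\int_0^te^{-s/\tau_c}U(t-s)\,ds. \tag{4}$$
*Moreover, $|di_i/dt|\le\max\{|(di_i/dt)(0)|,\ \kappa_i\sup_t|u_i-i_i|\}$.*

*Proof.* Drop the index and put $b(t)=2\kappa\cos^2\sigma\in[0,\alpha]$. Equations (3) become
$$\frac{di}{dt}=\alpha(z-i),\qquad \dot z=b(u-z)+(\alpha-b)(i-z). \tag{5}$$
The distance to $J$ is convex, so almost everywhere
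$$\dot Y\le\alpha(Z-Y),\qquad\dot Z\le b(U-Z)+(\alpha-b)(Y-Z).$$
For $J=\mathbb U$ we have $U=0$ and $\dot Y+\dot Z\le0$, which proves invariance. Hence $I^{\max}(1+\sin\sigma)/2=(i+z)/2\in\mathbb U$. It follows that $\cos^2\sigma\ge4\beta(1-\beta)$ and $2/\tau_c\le b\le2K/\tau_c$.

For general $J$, let $W=Z+(1-1/(\alpha\tau_c))Y$. The coefficient of $Y$ lies in $[1/2,1)$, and
$$\dot W\le bU-Z/\tau_c-(b-1/\tau_c)Y\le(2KU-W)/\tau_c.$$
Integrating and using $W/2\le\max\{Y,Z\}\le2W$ gives (4).

Finally, (5) shows that $x=di/dt$ satisfies $\dot x=2\alpha(\tfrac b2(u-i)-x)$. Since $b/2\le\kappa$, the last claim follows. ∎

### 3.2 Cascaded structure

The currents drive the voltage dynamics, whose linear part is $A=C^{-1}\mathcal L$. Fix $2\le p<\infty$ and put $\chi=\sqrt{p/2}$. Part i) of the next lemma is the finite-graph case of the result of Liskevich and Perelmuter (1995); see also Haase et al. (2016). Part ii) is standard. Both proofs are included to fix the constants.

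**Lemma 2 (Network dynamics).**

*i) $P(t)=e^{-tA}$ satisfies $\|P(t)\|_p\le1$ and $\|AP(t)\|_p\le\chi/t$ for $t>0$.*

*ii) Suppose $w>0$ and $(\mathcal L+[c])w\ge\lambda Cw$, and let $m=\max_iw_i/\min_iw_i$. Then $S(t)=\exp(-tC^{-1}(\mathcal L+[c]))$ has nonnegative entries, and $\|S(t)\|_p$ and $\|S(t)\|_\infty$ are at most $me^{-\lambda t}$.*

*Proof.* i) Let $\Phi(\zeta)=|\zeta|^{p-2}\zeta$ on $\mathbb C$. For $\zeta\ne0$ and an increment $h$, write $h\bar\zeta/|\zeta|=h_1+\mathrm jh_2$. The real derivative of $\Phi$ satisfies
$$h\,\overline{\Phi'(\zeta)h}=|\zeta|^{p-2}\big((p-1)h_1^2+h_2^2+\mathrm j(p-2)h_1h_2\big).$$
This number lies in the convex cone $|\mathrm{Im}|\le\frac{p-2}{2\sqrt{p-1}}\mathrm{Re}$, $\mathrm{Re}\ge0$. The half-angle of the cone is $\pi/2-\vartheta_p$, where $\sin\vartheta_p=2\sqrt{p-1}/p$. By integration along a segment, $(x_i-x_j)\overline{(\Phi(x_i)-\Phi(x_j))}$ lies in the same cone. For $x(t)=P(te^{\mathrm j\varphi})x(0)$ with $|\varphi|\le\vartheta_p$, we obtain
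$$\frac d{dt}\|x\|_p^p=-\frac p{\sum_iC_i}\sum_{i<j}a_{ij}\,\mathrm{Re}\Big[e^{\mathrm j\varphi}(x_i-x_j)\overline{(\Phi(x_i)-\Phi(x_j))}\Big]\le0.$$
Thus $P$ is contractive on that sector. Cauchy's estimate on the disc of centre $t$ and radius $t\sin\vartheta_p$ gives $\|AP(t)\|_p\le p/(2t\sqrt{p-1})\le\chi/t$.

ii) The generator is Metzler, so $S(t)\ge0$ and $S(t)w\le e^{-\lambda t}w$. This gives the bound in $\|\cdot\|_\infty$. The symmetry $\pi_iS_{ij}=\pi_jS_{ji}$ gives it in $\|\cdot\|_1$, and Riesz–Thorin interpolation gives it in $\|\cdot\|_p$. ∎

Define
$$\psi(s)=s\big(5+\ln(1+4/s)\big),\qquad s>0.$$
This function is increasing and concave, it tends to zero with $s$, and $\psi(s)/s$ is decreasing.

**Lemma 3 (Voltage increments).** *For each $h>0$ there is a function $q_h\ge0$ with $\int_0^\infty e^{t/2}q_h(t)\,dt\le e^{h/2}\psi(\chi h)$ and the following property. If $\dot x=-(A+I)x+F$ and $0\le h'\le\min\{h,t\}$, then*
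$$\|x(t)-x(t-h')\|_p\le q_h(t)\|x(0)\|_p+(q_h*\|F\|_p)(t).$$

*Proof.* Let $Q(t)=e^{-t}P(t)$ for $t\ge0$ and $Q(t)=0$ for $t<0$. Set $q_h=2$ on $[0,h]$ and
$$q_h(h+s)=e^{-s}\big(h+\min\{2,\chi h/s\}\big),\qquad s>0.$$
We claim that $\|Q(t)-Q(t-h')\|_p\le q_h(t)$ whenever $t\ge0$ and $0\le h'\le h$. This is immediate for $t\le h$. For $t>h$ it follows from Lemma 2 i) and
$$Q(t)-Q(t-h')=e^{-(t-h')}\big[P(t)-P(t-h')+(e^{-h'}-1)P(t)\big].$$
Variation of constants now gives the increment bound.

Splitting the integral at $s=\chi h/2$ and using $e^{-s/2}\le(1+s/2)^{-1}$, we find
$$\int_0^\infty e^{-s/2}\min\{2,\chi h/s\}\,ds\le\chi h+\chi h\ln\Big(1+\frac4{\chi h}\Big).$$
The remaining parts of $e^{-h/2}\int e^{t/2}q_h$ contribute at most $4h\le4\chi h$. ∎

## 4. Distributed voltage regulation

We now define the local problems and then analyse their feasibility and the stability of the network.

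### 4.1 Optimal control problem

In BSK, each node tracks a steady-state target computed with its neighbours' voltages frozen. This target acts as a feedback whose gain is the line conductance, and it can destabilise the network.

**Example 1.** Join two identical nodes by a conductance $a$, with a smooth load $f$ and $f(v^*)$ strictly within the current limits. The target is $u_i^{\rm ss}=f(v^*)+a(v^*-v_j)$. Take a stage cost of the form stated in the simulations of BSK, $q_1|v_i-v^*|^2+q_2|u_i-u_i^{\rm ss}|$ with $q_1,q_2>0$. Take a quadratic terminal cost centred at the target and a terminal set that is a neighbourhood of it.

As the state approaches equilibrium, the optimal cost tends to zero, and so does the gradient of its smooth part at the optimiser. The input penalty has a fixed slope. Hence the optimal input equals $u_i^{\rm ss}$ near equilibrium.

When the two node states coincide, the line carries no current and $u=f(v^*)-a(v-v^*)$. The Jacobian of the resulting three-dimensional sampled map has trace $t_0-at_1$, where $t_0,t_1$ do not depend on $a$. Here $t_1$ is the voltage step response of a linearised isolated node at time $\delta$. It is positive by (5) when $2\kappa\le\alpha$. For any fixed $\delta$ and large $a$, the trace is below $-3$ and the equilibrium is unstable.

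We therefore restrict the first move to a *corridor*, a nonempty closed interval $\mathbb K_i(v_i)\subset\mathbb U_i$ defined for $v_i\in[V^-,V^+]$. At time $k\delta$, node $i$ solves
$$\mathbb P_i:\quad\min\big\{J_i(\mathbf u_i):\ \mathbf u_i\in\mathbb U_i^{T_i},\ \ \mathbf u_i(0)\in\mathbb K_i(v_i(k\delta))\big\}$$
and applies $\mathbf u_i(0)$. The horizon $T_i\ge1$ is arbitrary. The cost $J_i$ is any continuous function of $\mathbf u_i$ and may depend on any available data. For instance, it may be the frozen-neighbour cost of BSK, with the state constraints turned into penalties and $f_i$ extended by constants outside $[V^-,V^+]$.

**Assumption 3 (Corridors).** There exist a pair $(v^{\rm e},u^{\rm e})$ with $\mathcal Lv^{\rm e}+f(v^{\rm e})=u^{\rm e}$, intervals $\mathbb V_i=[v_i^{\rm e}-\rho,v_i^{\rm e}+\rho]\subset[V^-,V^+]$ with $\rho>0$, rates $0<\lambda\le\Lambda$, and vectors $c\in\mathbb R^n$ and $w>0$, such that:

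i) $\mathbb K_i(v_i^{\rm e})=\{u_i^{\rm e}\}$, and on $\mathbb V_i$ the Lipschitz constants of $f_i$ and of either endpoint of $\mathbb K_i$ sum to at most $\Lambda C_i$;

ii) for all $v\in\mathbb V_i$ and $u\in\mathbb K_i(v)$,
$$(v-v_i^{\rm e})\big(f_i(v)-u-f_i(v_i^{\rm e})+u_i^{\rm e}\big)\ge c_i(v-v_i^{\rm e})^2;$$

iii) $(\mathcal L+[c])w\ge\lambda Cw$.

We write $m=\max_iw_i/\min_iw_i$.

Such corridors can be built with no upper bound on the conductances. Let $\Pi_i$ be the projection onto $\mathbb U_i$. Choose $k_i>0$ and $\theta_i\ge0$, and set
$$\phi_i(v)=\Pi_i\big(f_i(v)-k_i(v-v^*)\big),\qquad\mathbb K_i(v)=\big\{\Pi_i\big(\phi_i(v)-\theta(v-v_i^{\rm e})\big):0\le\theta\le\theta_i\big\}. \tag{6}$$

**Proposition 1 (Admissible corridors).** *Suppose Assumption 1 holds, and let $\Lambda=\max_i(2G_i+k_i+\theta_i)/C_i$.*

*a) (No overload.) If $\underline I_i<f_i(v^*)<\overline I_i$ for all $i$, then (6) satisfies Assumption 3 on every network, with $v^{\rm e}=v^*\mathbf 1$, $m=1$, $\lambda=\min_ik_i/C_i$ and*
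$$\rho=\min\Big\{v^*-V^-,\ V^+-v^*,\ \min_i\frac{\operatorname{dist}(f_i(v^*),\partial\mathbb U_i)}{G_i+k_i}\Big\}.$$

*b) (Overload.) Suppose the $f_i$ are convex and that, for some $\underline v\in[V^-,v^*]^n$ and $\varepsilon>0$,*
$$(\mathcal L\underline v)_i+f_i(\underline v_i)\le\overline I_i-\varepsilon C_i\quad\text{for all }i. \tag{7}$$
*Suppose also that $\phi_i(\underline v_i)=\overline I_i$ and that $f_i(v)-k_i(v-v^*)\ge\underline I_i$ on $[V^-,V^+]$. Then there is $v^{\rm e}$ with $\underline v<v^{\rm e}\le v^*\mathbf 1$ for which (6) satisfies Assumption 3, with*
$$\lambda=\frac{\varepsilon}{v^*-V^-},\qquad m\le\frac\Lambda\lambda,\qquad\rho=\min\Big\{\frac\varepsilon\Lambda,\ V^+-v^*\Big\}.$$

*Proof.* Let $h_i=f_i-\phi_i$. We seek $v^{\rm e}$ with $\mathcal Lv^{\rm e}+h(v^{\rm e})=0$ and put $u^{\rm e}=\phi(v^{\rm e})$. Condition i) then holds by the choice of $\Lambda$. Every $u\in\mathbb K_i(v)$ satisfies $(u-\phi_i(v))(v-v_i^{\rm e})\le0$. Condition ii) therefore holds if all secant slopes of $h_i$ between $v_i^{\rm e}$ and points of $\mathbb V_i$ are at least $c_i$.

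a) On $\mathbb V_i$ we have $h_i(v)=k_i(v-v^*)$. Take $c_i=k_i$ and $w=\mathbf 1$.

b) Here $h_i(v)=\max\{f_i(v)-\overline I_i,\ k_i(v-v^*)\}$ is convex and $\Lambda C_i$-Lipschitz. The map $E(v)=\mathcal Lv+h(v)$ satisfies $E(\underline v)\le-\varepsilon C\mathbf 1$ and $E(v^*\mathbf 1)\ge0$. For small $s>0$, the map $v\mapsto v-sE(v)$ preserves order, so it sends the box $[\underline v,v^*\mathbf 1]$ into itself. Brouwer's theorem gives a zero $v^{\rm e}$ of $E$ in this box. With $w=v^{\rm e}-\underline v$,
$$(\mathcal Lw)_i+h_i(v_i^{\rm e})-h_i(\underline v_i)\ge\varepsilon C_i.$$
At a node where $w$ is smallest, $(\mathcal Lw)_i\le0$. Hence $\varepsilon/\Lambda\le w_i\le v^*-V^-$ for all $i$. This gives $\lambda\le\Lambda$, the bound on $m$, and $\mathbb V_i\subset[\underline v_i,V^+]$. Take $c_i=(h_i(v_i^{\rm e})-h_i(\underline v_i))/w_i$. The displayed inequality gives iii), and convexity gives the secant bound. ∎

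In case a), each corridor uses local data only. In case b), a node that does not know $v_i^{\rm e}$ takes $\theta_i=0$, which fixes its first move at $\phi_i(v_i)$. ZIP loads with nonnegative constant power part are convex. If $\underline v_i<v^*$ and $f_i>\underline I_i$, the two gain conditions are met by taking $k_i$ large and then $V^+$ close to $v^*$. Monotonicity arguments of this kind are familiar for CPL networks (Matveev et al., 2020).

**Remark 1.** Condition (7) is necessary up to its margin. Suppose the loads are convex, $d=0$, and some controller keeps $v(t)\in[V^-,v^*]^n$ and $i_i(t)\le\overline I_i$ for all time. Average (2) over $[0,T]$ and apply Jensen's inequality. Every limit point of the averaged voltages then satisfies (7) with $\varepsilon=0$.

### 4.2 Properties of the OCP

#### 4.2.1 Recursive feasibility

Whenever $v_i\in\mathbb V_i$, the feasible set of $\mathbb P_i$ is nonempty and compact, so a minimiser exists. Recursive feasibility thus reduces to keeping each voltage in $\mathbb V_i$. We prove this together with stability. Optimality is never used, so a solver may stop at any feasible point.

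#### 4.2.2 Closed-loop stability

We measure the state, in volts, by
$$e=v-v^{\rm e},\qquad\xi_i=\frac{\max\{|i_i-u_i^{\rm e}|,|z_i-u_i^{\rm e}|\}}{\Lambda C_i},\qquad X_0=\max\{\|e(0)\|_\infty,\|\xi(0)\|_\infty\}.$$

**Theorem 1 (Closed-loop stability at any coupling strength).** *Suppose Assumptions 1–3 hold and, for some $p\in[2,\infty)$,*
$$\eta:=21\,Km\,\frac\Lambda\lambda\,\psi\big(\Lambda\tau\sqrt{p/2}\big)\le\frac12. \tag{8}$$
*Define*
$$\Gamma=m\big(1+3\eta N^{1/p}\big),\qquad B(t)=\Gamma\Big(X_0e^{-\lambda t/2}+\frac D\lambda\Big),$$
*and suppose $B(0)<\rho$. Then (2)–(3), in closed loop with any feasible solutions of the problems $\mathbb P_i$, has the following properties.*

*i) The solution exists for all $t\ge0$, every $\mathbb P_i$ is feasible at every sample, and $v_i(t)\in\mathbb V_i$ and $i_i(t)\in\mathbb U_i$.*

*ii) For all $t\ge0$, $\|e(t)\|_\infty\le B(t)$ and $\|\xi(t)\|_\infty\le9KB(t)$.*

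*iii) The currents satisfy*
$$\Big|\frac{di_i}{dt}\Big|\le\Omega_i:=\max\Big\{\Big|\frac{di_i}{dt}(0)\Big|,\ \kappa_i\min\{I_i^{\max},10K\Lambda C_iB(0)\}\Big\}.$$
*The duty ratio stays in $[0,1]$ if $L_i\Omega_i\le\min\{V^-,\ V_i^{\rm in}-V^+-r_iI_i^{\max}\}$.*

*Proof.* Rescale time so that $\Lambda=1$. Then $\lambda\le1$, and (8) gives $\tau\le\eta/105\le1/210$. We work on the maximal interval starting at $0$ on which $\|e\|_\infty<\rho$. Let $\lfloor t\rfloor$ be the last sampling instant not after $t$, with $\lfloor t\rfloor=0$ for $t<0$. The effect of the lag is measured by
$$y_i(t)=\operatorname{dist}\big(i_i(t),\mathbb K_i(v_i(t))\big)/C_i.$$
Write $\mathsf y=\|y\|_p$ and $\mathsf e=\|e\|_p$. For a function $\mathsf g\ge0$, put $\langle\mathsf g\rangle=\int_0^\infty e^{\lambda t/2}\mathsf g(t)\,dt$. This quantity is multiplicative under convolution.

*Step 1: voltages in terms of $y$.* Split $i_i$ into its projection onto $\mathbb K_i(v_i)$ and a remainder of size $C_iy_i$. Assumption 3 ii) gives, almost everywhere,
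$$C_i\frac d{dt}|e_i|\le-(\mathcal L|e|)_i-c_i|e_i|+C_i(y_i+D).$$
On the set where $e_i=0$, the left side vanishes almost everywhere and the right side is nonnegative. Since $S(t)\ge0$,
$$|e(t)|\le S(t)|e(0)|+\int_0^tS(t-s)\big(y(s)+D\mathbf 1\big)\,ds.$$
Let $\mathsf g_2(t)=me^{-\lambda t}$, so that $\langle\mathsf g_2\rangle=2m/\lambda$. Lemma 2 ii) and (1) yield
$$\mathsf e\le X_0\mathsf g_2+\mathsf g_2*(\mathsf y+D), \tag{9}$$
$$\|e(t)\|_\infty\le m\big(X_0e^{-\lambda t}+D/\lambda\big)+N^{1/p}(\mathsf g_2*\mathsf y)(t). \tag{10}$$

*Step 2: $y$ in terms of voltage increments.* Fix $t$ and apply Lemma 1 with $J=\mathbb K_i(v_i(t))$. By Assumption 3 i),
$$U(s)\le C_i|e_i(t)-e_i(\lfloor s\rfloor)|,$$
$$\max\{Y,Z\}(0)\le C_i\big(\xi_i(0)+|e_i(t)|\big)\le C_i\big(2X_0+|e_i(t)-e_i(0)|\big).$$
Since $K\ge1$, the last increment can be absorbed by extending the integral in (4) to $s>t$. Thus
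$$y(t)\le8X_0e^{-t/\tau_c}\mathbf 1+\frac{4K}{\tau_c}\int_0^\infty e^{-s/\tau_c}\,|e(t)-e(\lfloor t-s\rfloor)|\,ds. \tag{11}$$

*Step 3: the increments.* We have $\dot e=-(A+I)e+F$, where
$$F_i=e_i+\big(i_i-u_i^{\rm e}-f_i(v_i)+f_i(v_i^{\rm e})-d_i\big)/C_i.$$
Assumption 3 i) gives $|F|\le2|e|+y+D\mathbf 1$. Also $t-\lfloor t-s\rfloor\le\min\{t,s+\delta\}$. Applying Minkowski's inequality and Lemma 3 to (11), we obtain
$$\mathsf y\le X_0\big(8e^{-t/\tau_c}+\mathsf g_1\big)+\mathsf g_1*(2\mathsf e+\mathsf y+D),\qquad\mathsf g_1=\frac{4K}{\tau_c}\int_0^\infty e^{-s/\tau_c}q_{s+\delta}\,ds. \tag{12}$$
Let $\tau'=\tau_c/(1-\tau_c/2)$. Jensen's inequality for the exponential distribution of mean $\tau'$ gives
$$\langle\mathsf g_1\rangle\le\frac{4Ke^{\delta/2}}{1-\tau_c/2}\,\psi\big(\chi(\tau'+\delta)\big)\le\frac{4K\psi(\chi\tau)}{(1-\tau/2)^2}\le4.1K\psi(\chi\tau).$$

*Step 4: closing the loop.* Substitute (9) into (12) and put $\mathsf g=\mathsf g_1+2\mathsf g_1*\mathsf g_2$. Then
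$$\mathsf y\le X_0\big(8e^{-t/\tau_c}+\mathsf g\big)+\mathsf g*(\mathsf y+D),\qquad\langle\mathsf g\rangle\le4.1K\psi(\chi\tau)\Big(1+\frac{4m}\lambda\Big)\le\eta.$$
Iterate this inequality. The remainder tends to zero because $\mathsf y$ is bounded and $\int\mathsf g\le\eta\le1/2$. We obtain
$$\mathsf y\le X_0\mathsf a+2\eta D,\qquad\mathsf a=\sum_{l\ge0}\mathsf g^{*l}*\big(8e^{-t/\tau_c}+\mathsf g\big),\qquad\langle\mathsf a\rangle\le2(8\tau'+\eta)\le3\eta.$$
For $0\le s\le t$ we have $e^{-\lambda(t-s)}\le e^{-\lambda t/2}e^{\lambda s/2}$. Hence
$$(\mathsf g_2*\mathsf y)(t)\le3\eta m\big(X_0e^{-\lambda t/2}+D/\lambda\big).$$
With (10), this proves $\|e(t)\|_\infty\le B(t)\le B(0)<\rho$. The current-loop states are bounded by Lemma 1, so the maximal interval is $[0,\infty)$. This proves i) and the first part of ii).

*Step 5: the currents.* Apply Lemma 1 with $J=\{u_i^{\rm e}\}$. Since $U(t-s)\le C_iB(\lfloor t-s\rfloor)\le C_ie^{(s+\delta)/2}B(t)$,
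$$\xi_i(t)\le4B(t)+\frac{4Ke^{\delta/2}}{1-\tau_c/2}B(t)\le9KB(t).$$
In the original units, it follows that $|u_i-i_i|\le\min\{I_i^{\max},10K\Lambda C_iB(0)\}$. The last claim of Lemma 1 and the identity $\bar v_i=v_i+r_ii_i+L_i\,di_i/dt$ give iii). ∎

The exponent $p$ trades the lag against the network size. Define $\tau_*$ by
$$42Km(\Lambda/\lambda)\,\psi(\Lambda\tau_*)=1.$$
In case a) of Proposition 1, $\tau_*$ depends on node data alone. In case b), it is bounded below in terms of node data and the reserve $\varepsilon$.

**Corollary 1 (Dependence on the network size).** *Suppose Assumptions 1–3 hold and $\tau\le\tau_*$. Then Theorem 1 applies, whenever $B(0)<\rho$, with*
$$\Gamma=m\Big(1+\tfrac32N^{\tau^2/(2\tau_*^2)}\Big).$$
*If also $\tau\sqrt{\ln N}\le\tau_*$, then $\Gamma\le3.5\,m$.*

*Proof.* Take $p=2(\tau_*/\tau)^2$, for which $\eta=1/2$. Under the second condition, $N^{1/p}\le\exp(1/2)<5/3$. ∎

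## 5. A worst-case network

We now show that the dependence on $\tau^2\ln N$ cannot be avoided. Take identical nodes with capacitance $C_0$ and load $f(v)=P_L/v$, where $P_L/v^*$ is interior to $\mathbb U_i$. Put $g=P_L/(v^*)^2$. A closed loop started at rest at $v^*\mathbf 1$ has *gain* $\gamma$ if
$$\sup_t\|v(t)-v^*\mathbf 1\|_\infty\le\gamma D$$
for all sufficiently small $D$ and all load errors with $|d_i|\le C_0D$.

The construction exploits the classical fact that the $\ell^p$ spectrum of a homogeneous tree depends on $p$ (Figà-Talamanca and Picardello, 1983). A fast load ripple travels towards the root, and the CPLs amplify it at each level.

**Theorem 2 (Lower bound for all controllers).** *Let $\omega\ge g/C_0$ and $\epsilon=g/(\omega C_0)$. Consider the complete binary tree with $n=2^{\ell+1}-1$ such nodes, $\ell\ge1$, and all conductances equal to $a=3(g^2+\omega^2C_0^2)/g$. Suppose a controller, possibly centralised, achieves gain $\gamma$, and that one of the following holds along the same trajectories:*

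*i) the current loops are (3) with any positive gains, the references are held with period $\delta=2\pi/\omega$, and $(i_i,\sigma_i)$ stays within $O(D)$ of equilibrium;*

*ii) the currents are generated in any way, are bounded, and satisfy $|di_i/dt|\le\omega C_0D/4$.*

*Then*
$$\gamma\ge\frac{C_0}{56\,g}\Big((n/2)^{\epsilon^2/8}-1\Big).$$

*Proof.* Let $s=\mathrm j\omega C_0-g$ and $H=sI+\mathcal L$. This matrix is symmetric, and it is invertible because $s$ is not real. Let $x^\top$ be the row of $H^{-1}$ corresponding to the root, and put $\Sigma=\sum_i|x_i|$.

*Step 1: $\gamma\ge C_0\Sigma/4$.* Apply $d_i=C_0D\cos(\omega t+\varphi_i)$. For a bounded signal $b$, write
$$\hat b=\lim\frac1T\int_0^Tb(t)e^{-\mathrm j\omega t}\,dt.$$
The limit is taken along a sequence of multiples of $2\pi/\omega$ on which all the averages used below converge. Constants have coefficient zero, and differentiation multiplies the coefficient by $\mathrm j\omega$. Since $f(v)=f(v^*)-g(v-v^*)+O(D^2)$, equation (2) gives
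$$H\hat v=\hat i-\hat d+O(D^2).$$

In case ii), $|\hat i_i|\le C_0D/4$. In case i), $\hat u_i=0$, because each holding interval is one full period. The variable $\zeta_i=\operatorname{artanh}(\sin\sigma_i)$ satisfies $M_i\dot\zeta_i=k_{I,i}(u_i-i_i)$. Expanding $\sin\sigma_i=\tanh\zeta_i$ about its equilibrium value in (3) yields
$$\Big(R_i+\mathrm j\omega L_i+\frac{k_{I,i}\cos^2\sigma_i^{\rm e}}{\mathrm j\omega}\Big)\hat i_i=O(D^2).$$
The bracket has real part $R_i>0$, so again $|\hat i_i|\le C_0D/4$ for small $D$.

Choose the phases so that $-x^\top\hat d=C_0D\Sigma/2$. Then
$$\gamma D\ge|\hat v_{\rm root}|\ge C_0D\Sigma/4-O(D^2),$$
and we let $D\to0$.

*Step 2: a recurrence.* By symmetry, $Hx$ is the indicator vector of the root, and $x$ is constant on each level of the tree. Let $Q_k$ be the sum of $x_i$ over levels $k,\dots,\ell$, the root being level $0$. Summing the equations over these levels gives $Q_0=1/s$, $Q_{\ell+1}=0$ and
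$$\frac saQ_k=2(Q_{k-1}-Q_k)-(Q_k-Q_{k+1}),\qquad1\le k\le\ell. \tag{13}$$
In particular,
$$\Sigma=\sum_{k=0}^\ell|Q_k-Q_{k+1}|\ge\frac1{3a}\sum_{k=1}^\ell|sQ_k|. \tag{14}$$

*Step 3: its solution.* Put $\Delta=(1+\epsilon^2)^{-1/2}$ and define $\mu>1$ by $2/\mu-\mu=\Delta$. Since $\epsilon\le1$, we have $\mu<1.1043$. Let $\Theta=2/\mu+\mu=\sqrt{8+\Delta^2}<3$. Let $\nu=\mu e^{-\mathrm j\vartheta}$, where $\cos\vartheta=\Theta/3$ and $\sin\vartheta=\epsilon\Delta/3$. Then
$$\nu+\frac2\nu-3=\frac{\epsilon\Delta^2}3(\mathrm j-\epsilon)=\frac sa. \tag{15}$$
So $\nu$ and $2/\nu$ are the characteristic roots of (13). Their ratio $q=\nu^2/2$ satisfies $|q|<0.61$, and
$$sQ_k=\nu^k\,\frac{1-q^{\ell+1-k}}{1-q^{\ell+1}},\qquad|sQ_k|\ge\frac{0.39}{1.61}\,\mu^k\quad(k\le\ell).$$
The real part of (15) gives
$$\frac ga=3-\frac{\Theta^2}3\ge3-\Theta=\frac{(\mu-1)(2-\mu)}\mu.$$
Summing the geometric series in (14), we obtain
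$$\Sigma\ge\frac{0.39\,(2-\mu)}{3\cdot1.61\,g}\,(\mu^\ell-1)\ge\frac{\mu^\ell-1}{14g}.$$

Finally, $1-\Delta=\int_1^\mu(2/t+t)\,dt/t\le3\ln\mu$. By concavity in $\epsilon^2$, we also have $1-\Delta\ge(1-2^{-1/2})\epsilon^2$. Hence $\ln\mu\ge\epsilon^2(\ln2)/8$, and $\mu^\ell\ge(n/2)^{\epsilon^2/8}$ because $2^\ell\ge n/2$. Step 1 completes the proof. ∎

To compare the two bounds, fix $k_i$, $\theta_i$ and $K$ for these nodes, and take $\tau_c=\delta\le\tau_*/2$. Let $\gamma(n,\delta)$ be the supremum, over networks with $n$ nodes, of the infimal gain among controllers of type i). For $n=2^{\ell+1}-1$, Theorem 2 and Corollary 1 give
$$\frac{C_0}{56g}\Big((n/2)^{\frac{g^2\delta^2}{32\pi^2C_0^2}}-1\Big)\ \le\ \gamma(n,\delta)\ \le\ \frac1\lambda\Big(1+\tfrac32\,n^{2\delta^2/\tau_*^2}\Big).$$
Along these sizes, the gain therefore stays bounded if and only if $\delta=O(1/\sqrt{\ln n})$.

Case ii) shows that the obstruction is not caused by sampling alone. A bounded gain requires the current slew rate per unit of load error to grow at least as $\sqrt{\ln n}$. Theorem 1 iii) attains this order when $\delta$ is proportional to $1/\sqrt{\ln n}$.

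## 6. Conclusions

With one constraint on the first move and a sufficiently small lag, the two-layer architecture of BSK is recursively feasible and regionally exponentially ISS at every coupling strength. For convex loads with a network reserve, this includes overloaded converters. The bound holds node by node, and for CPLs its dependence on network size and sampling period is optimal up to constants, including the constant in the exponent.

The results concern resistive lines and synchronous sampling. The duty-ratio constraint requires the headroom inequality in Theorem 1 iii), which becomes more demanding as the current loop is made faster. The constants in (8) are conservative, and the exact constant in the exponent of $\gamma(n,\delta)$ remains open.
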